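\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{parskip}
\usepackage{amsmath, amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eop}{\hfill $\sqcup \mkern -12mu \sqcap$}

\begin{document}

\centerline{\Large The noiseless Lasso is an exact Lasso for nearby data}

\vskip .1in
\centerline{Claude. Autonomous unpublished manuscript}

{\bf Abstract} We give a short proof of van de Geer's bound for the distance
between the fits of the noisy and the noiseless Lasso. With high probability,
the noiseless solution solves the noisy problem exactly once a low-dimensional
part of the noise is removed from the data. The Lasso fit moves no more than
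the data do, so the distance is at most the length of the part removed. This
yields the theorem with its original constants and confidence level.

\section{Introduction}

Fix a design $X \in \R^{n \times p}$, coefficients $\beta^0 \in \R^p$ and a
tuning parameter $\lambda > 0$. For $y \in \R^n$, we call any minimizer of
$$ \beta \mapsto \| y - X \beta \|_2^2 + 2 \lambda \| \beta \|_1 $$
a {\it Lasso for the data $y$}. The noiseless Lasso $\beta^*$ is a fixed Lasso
for the data $X \beta^0$. The noisy Lasso $\hat \beta$ is a Lasso for the data
$$ Y = X \beta^0 + \epsilon , \qquad \epsilon \sim {\cal N} (0, I/n) . $$
Neither is assumed to be unique.

In \cite{vdG2017} the ``bias'' $\| X (\beta^* - \beta^0) \|_2$ is computed for
a list of designs and compared with the compatibility constant. The main
theorem of that paper, Theorem 2.1, bounds the ``estimation error''
$\| X (\hat \beta - \beta^*) \|_2$ in terms of the bias, and so transfers such
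computations to noisy data. Its only other theorem, Theorem 2.2, is a variant
with an approximate Gram matrix. The purpose of this note is to prove both by
a simpler argument.

The original proof passes through five lemmas. It derives a basic inequality
with an $\ell_1$-remainder, projects the random fit $X \hat \beta$ on the span
of the nearly active columns, and splits the inequality by Pythagoras' theorem.
Two stochastic terms result. One is absorbed in the quadratic part. The other
is expressed through a ratio depending on $\hat \beta$, which is bounded
separately, and is absorbed in the $\ell_1$-remainder. In the later paper
\cite{vdG2018}, a bound of the same kind (Corollary 8.2) is obtained from a
more general theorem with two tuning parameters and weighted compatibility
constants. These are the only derivations we know of.

We change the data instead. Let $P$ be the projection on the span of the nearly
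active columns. A look at the optimality conditions shows that, with high
probability,
\begin{center}
{\it $\beta^*$ is itself a Lasso for the data $Y - P \epsilon$.}
\end{center}
Thus $X \hat \beta$ and $X \beta^*$ are values of one non-expansive map at two
points that differ by $P \epsilon$, and
$\| X (\hat \beta - \beta^*) \|_2 \le \| P \epsilon \|_2$. The estimator
$\hat \beta$ is never decomposed, and there are no terms to absorb.

This step is our contribution. The set of nearly active columns, the count of
its elements and the two Gaussian tail bounds are as in \cite{vdG2017}.
Non-expansiveness of the Lasso fit is well known, see \cite{TT2012}; we include
the short proof given in \cite{BT2016}, Proposition 3. The idea of separating
$P \epsilon$ from the rest of the noise occurs in \cite{DHL2017}, where it is
merged with the signal to obtain oracle inequalities. Verifying the optimality
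conditions for a candidate is familiar from the primal-dual witness method of
\cite{W2009}, although there the data are kept and the candidate is
constructed. For $X = I$, a related principle bounds the error by the distance
from the noise to a scaled sub-differential (\cite{OH2016}).

\subsection{Notation}

The columns of $X$ are $X_1, \ldots, X_p$, and $\hat \Sigma := X^T X$. For a
symmetric matrix $A$, we write $\Lambda_{\rm max} (A)$ for the top eigenvalue
and $\| A \|_{\infty}$ for the largest absolute entry. Given $b \in \R^p$ and
an index set $S$, the vector $b_S$ agrees with $b$ on $S$ and vanishes
elsewhere, and $b_{-S} := b - b_S$. The support of $\beta^0$ is $S_0$, and
$s_0 := |S_0|$.

\subsection{Organization of the paper}

Section \ref{noisy.section} states the two theorems. Section
\ref{noiseless.section} is a complement which links them to the compatibility
constant. It is not needed for the theorems, and we do not revisit the
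individual designs of \cite{vdG2017}. All proofs are in Section
\ref{proofs.section}.

\section{The noisy case}\label{noisy.section}

The first statement is Theorem 2.1 of \cite{vdG2017}.

\begin{theorem}\label{main.theorem}
Assume $\max_j \| X_j \|_2 \le 1$. Take $\alpha, \alpha_1 \in (0,1)$ and
$\eta \in [0,1)$ such that
$$ \eta \lambda > \lambda_0 := \sqrt{2 \log (2p/\alpha)/n} . $$
Outside an event of probability at most $\alpha + \alpha_1$,
$$ \| X (\hat \beta - \beta^*) \|_2 \le
\sqrt{\frac{\Lambda_{\rm max} (\hat \Sigma)}{n \lambda^2 (1-\eta)^2}} \,
\| X (\beta^* - \beta^0) \|_2 + \sqrt{\frac{2 \log (1/\alpha_1)}{n}} . $$
\end{theorem}

{\bf Asymptotics} The condition on $\lambda$ forces
$n \lambda^2 > 2 \log (2p)$. For fixed $\eta$, the factor in front of the bias
therefore tends to zero when $p \rightarrow \infty$ and
$\Lambda_{\rm max} (\hat \Sigma) = o (\log p)$.

In the second statement the eigenvalue is that of another matrix $\Sigma_0$,
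for instance a population Gram matrix.

\begin{theorem}\label{approx.theorem}
Keep the assumptions of Theorem \ref{main.theorem}, and let $\Sigma_0$ be a
positive semi-definite matrix with
$$ \xi := \| \hat \Sigma - \Sigma_0 \|_{\infty} \| \beta^* - \beta^0 \|_1
< \lambda (1-\eta) . $$
Outside an event of probability at most $\alpha + \alpha_1$,
\begin{align*}
\| X (\hat \beta - \beta^*) \|_2 \le{} &
\frac{\Lambda_{\rm max}^{1/2} (\Sigma_0)
\Bigl( \| X (\beta^* - \beta^0) \|_2^2 + \xi \| \beta^* - \beta^0 \|_1
\Bigr)^{1/2}}{\sqrt n \, \bigl( \lambda (1-\eta) - \xi \bigr)} \\
& + \sqrt{\frac{2 \log (1/\alpha_1)}{n}} .
\end{align*}
\end{theorem}

\begin{remark}\label{printed.remark}
Theorem 2.2 of \cite{vdG2017} is printed without the $\sqrt n$ in the first
denominator, and that weaker bound follows from the one above. Positive
semi-definiteness of $\Sigma_0$ is used tacitly in the original proof. The
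weaker bound in fact holds for all symmetric $\Sigma_0$ for which it is
defined, that is, those with $\Lambda_{\rm max} (\Sigma_0) \ge 0$.
\end{remark}

\section{A consequence for the compatibility constant}\label{noiseless.section}

To apply Theorem \ref{main.theorem} one needs the bias. For large coefficients
it is given by the following version of the compatibility constant (see
\cite{DHL2017} and \cite{vdG2018}).

\begin{definition}
For a non-empty set $S$, put
$$ \hat \kappa^2 (S) := \min \Bigl\{ |S| \, \| X b \|_2^2 :\
\| b_S \|_1 - \| b_{-S} \|_1 = 1 \Bigr\} . $$
\end{definition}

The next lemma is essentially Theorem 5.1 of \cite{vdG2018}. We prove it by
completing a square, using the same extremal direction as in the large signal
argument of \cite{B2018}.

\begin{lemma}\label{bias.lemma}
Suppose $\hat \kappa^2 (S_0) > 0$, with the minimum attained at $b^*$, and set
$\Gamma := \sqrt{s_0} / \hat \kappa (S_0)$. If $\lambda \Gamma^2 b_j^*$ lies
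between $0$ and $\beta_j^0$ for each $j \in S_0$, then
$$ \| X (\beta^* - \beta^0) \|_2 = \lambda \Gamma . $$
\end{lemma}

Theorem \ref{main.theorem} and the triangle inequality now give a two-sided
bound.

\begin{corollary}
Under the assumptions of Theorem \ref{main.theorem} and Lemma
\ref{bias.lemma}, outside an event of probability at most $\alpha + \alpha_1$,
$$ \Bigl| \, \| X (\hat \beta - \beta^0) \|_2 - \lambda \Gamma \, \Bigr| \le
\sqrt{\frac{\Lambda_{\rm max} (\hat \Sigma)}{n \lambda^2 (1-\eta)^2}} \,
\lambda \Gamma + \sqrt{\frac{2 \log (1/\alpha_1)}{n}} . $$
\end{corollary}

\begin{remark}
The constant $\hat \phi^2 (S)$ of \cite{vdG2017} is the minimum of
$|S| \, \| X b \|_2^2$ over $\| b_{-S} \|_1 \le \| b_S \|_1 = 1$. Suppose the
inactive columns are absent, or orthogonal to the active ones. Then
$\| X b \|_2 \ge \| X b_{S_0} \|_2$, so both minima are attained with
$b_{-S_0} = 0$, and $\hat \kappa^2 (S_0) = \hat \phi^2 (S_0)$. By Lemma
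\ref{bias.lemma}, for each such design with $\hat \phi^2 (S_0) > 0$ there are
coefficients at which the squared bias equals its classical upper bound
$\lambda^2 s_0 / \hat \phi^2 (S_0)$.
\end{remark}

\section{Proofs}\label{proofs.section}

We use the KKT (Karush-Kuhn-Tucker) conditions: $\beta$ is a Lasso for the data
$y$ if and only if the vector $z := X^T (y - X \beta) / \lambda$ satisfies
\begin{equation}\label{KKT.equation}
\| z \|_{\infty} \le 1 , \qquad
z_j = {\rm sign} (\beta_j) \ \mbox{ whenever } \beta_j \not= 0 .
\end{equation}
We also use the standard tail bounds for a standard normal variable $W$ and a
chi-squared variable $\chi_d^2$ with $d \ge 0$ degrees of
freedom:\footnote{The second follows from Lemma 1 in \cite{LM2000}, or directly
from Chernoff's bound. It is trivial for $d = 0$. Otherwise put
$u := 1 + x / \sqrt d$. Since $\EE \exp [ (1 - u^{-2}) \chi_d^2 / 2 ] = u^d$
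and $u \le e^{u-1}$, we have
$\PP (\chi_d^2 > d u^2) \le u^d e^{- d (u^2 - 1)/2} \le e^{- d (u-1)^2 / 2}
= e^{-x^2/2}$.}
for all $x > 0$,
\begin{equation}\label{tails.equation}
\PP ( |W| > x ) \le 2 e^{-x^2/2} , \qquad
\PP ( \chi_d > \sqrt d + x ) \le e^{-x^2/2} .
\end{equation}

\subsection{Proofs for Section \ref{noisy.section}}

\begin{lemma}\label{nonexpansive.lemma}
If $\beta$ is a Lasso for $y$ and $\beta'$ is a Lasso for $y'$, then
$$ \| X (\beta - \beta') \|_2 \le \| y - y' \|_2 . $$
\end{lemma}

{\bf Proof of Lemma \ref{nonexpansive.lemma}.}
Let $z$ and $z'$ be the corresponding vectors in (\ref{KKT.equation}). Then
$\beta^T z = \| \beta \|_1 \ge \beta^T z'$, and likewise
$\beta'^T z' \ge \beta'^T z$. Hence
$$ 0 \le \lambda (z - z')^T (\beta - \beta')
= (y - y')^T X (\beta - \beta') - \| X (\beta - \beta') \|_2^2 . $$
Now apply the Cauchy-Schwarz inequality.
\eop

{\bf Proof of Theorem \ref{main.theorem}.}
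Put $\delta := \beta^0 - \beta^*$, so that $\beta^*$ and
$z^* := \hat \Sigma \delta / \lambda$ satisfy (\ref{KKT.equation}). The
non-random set
$$ S := \{ j :\ | z_j^* | \ge 1 - \eta \} $$
contains the support of $\beta^*$. Let $P$ be the orthogonal projection on the
span of $\{ X_j \}_{j \in S}$, and let $d \le |S|$ be its rank.

The entries of $w := X^T (I - P) \epsilon$ are centered Gaussian with variance
at most $1/n$, and $n \| P \epsilon \|_2^2$ is distributed as $\chi_d^2$. By
(\ref{tails.equation}) and the union bound, outside an event of probability at
most $\alpha + \alpha_1$,
$$ \| w \|_{\infty} \le \lambda_0 , \qquad
\| P \epsilon \|_2 \le \sqrt{d/n} + \sqrt{2 \log (1/\alpha_1) / n} . $$
When this holds, $\beta^*$ is a Lasso for the data $Y - P \epsilon$. Indeed,
the vector
$$ X^T (Y - P \epsilon - X \beta^*) / \lambda = z^* + w / \lambda $$
satisfies (\ref{KKT.equation}): on $S$ it equals $z^*$, because
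$(I - P) X_j = 0$ for $j \in S$, and off $S$ its entries are at most
$(1 - \eta) + \lambda_0 / \lambda < 1$ in absolute value. Since $\hat \beta$ is
a Lasso for $Y$, Lemma \ref{nonexpansive.lemma} gives
\begin{equation}\label{core.equation}
\| X (\hat \beta - \beta^*) \|_2 \le \| P \epsilon \|_2
\le \sqrt{d/n} + \sqrt{2 \log (1/\alpha_1) / n} .
\end{equation}
It remains to insert
$$ \lambda^2 (1 - \eta)^2 d \le \| \lambda z^* \|_2^2
= \| \hat \Sigma \delta \|_2^2
\le \Lambda_{\rm max} (\hat \Sigma) \| X \delta \|_2^2 . $$
\eop

{\bf Proof of Theorem \ref{approx.theorem}.}
Only the last display changes. As
$\| (\hat \Sigma - \Sigma_0) \delta \|_{\infty} \le \xi$, we have
$| (\Sigma_0 \delta)_j | \ge \lambda (1 - \eta) - \xi > 0$ for $j \in S$.
Therefore
\begin{align*}
\bigl( \lambda (1 - \eta) - \xi \bigr)^2 d \le \| \Sigma_0 \delta \|_2^2
& \le \Lambda_{\rm max} (\Sigma_0) \, \delta^T \Sigma_0 \delta \\
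& \le \Lambda_{\rm max} (\Sigma_0)
\bigl( \| X \delta \|_2^2 + \xi \| \delta \|_1 \bigr) .
\end{align*}
Insert this in (\ref{core.equation}).
\eop

{\bf Proof of the last claim in Remark \ref{printed.remark}.}
Write $\Lambda := \Lambda_{\rm max} (\Sigma_0)$ and
$c := (\Lambda + \| \hat \Sigma - \Sigma_0 \|_{\infty})^{1/2}$. Each column of
$X$ has length at most $c$, so $\| X \delta \|_2 \le c \| \delta \|_1$.
Moreover $(c - \sqrt \Lambda) c \le c^2 - \Lambda$. If $S$ contains an index
$j$, it follows that
$$ \lambda (1 - \eta) \le | X_j^T X \delta | \le c \| X \delta \|_2
\le \sqrt \Lambda \, \| X \delta \|_2 + \xi . $$
The first term of the weaker bound is then at least $1$, whereas $d/n \le 1$.
If $S$ is empty, $d = 0$. In both cases (\ref{core.equation}) suffices.
\eop

\subsection{Proof of the lemma in Section \ref{noiseless.section}}

{\bf Proof of Lemma \ref{bias.lemma}.}
Write ${\cal L} (\beta) := \| X (\beta - \beta^0) \|_2^2
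+ 2 \lambda \| \beta \|_1$. For any $\Delta \in \R^p$, the triangle inequality
and the definition of $\Gamma$ give
\begin{align*}
{\cal L} (\beta^0 - \Delta) - {\cal L} (\beta^0)
& \ge \| X \Delta \|_2^2
- 2 \lambda \bigl( \| \Delta_{S_0} \|_1 - \| \Delta_{-S_0} \|_1 \bigr) \\
& \ge \| X \Delta \|_2^2 - 2 \lambda \Gamma \| X \Delta \|_2 \\
& = \bigl( \| X \Delta \|_2 - \lambda \Gamma \bigr)^2 - \lambda^2 \Gamma^2 .
\end{align*}
At $\Delta = \lambda \Gamma^2 b^*$ both inequalities are equalities: the first
by the assumption on $\beta^0$, the second because
$\| X b^* \|_2 = 1 / \Gamma$. The square vanishes there too. So the minimum of
the left-hand side is $- \lambda^2 \Gamma^2$, and every minimizer has
$\| X \Delta \|_2 = \lambda \Gamma$.
\eop

\end{document}
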